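# The Exact Rate of Polynomial Sublevel Set Approximation in the Plane, with Application to Obstacle Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can one polynomial inequality of degree $d$ describe a given set? We settle this question in the volume metric, to first order in the exponent, for every bounded semialgebraic subset of the plane. If the set has corners, the optimal error is $\exp(-(\pi/\sqrt{\kappa}+o(1))d)$, where $\kappa$ is a weighted count of the corners. If it has none, then either some degree is exact or the optimal error is $\exp(-(\pi/\mathcal D+o(1))d^2)$, where $\mathcal D$ is a sum of condenser capacities on the Riemann surfaces of the boundary curves. Inner and outer approximations achieve the same rates. We evaluate the exponents for unions, Minkowski sums, Pontryagin differences and an algebraic oval.

## I. Introduction

Obstacles, reachable sets and safe regions are usually built from several inequalities by intersection, union and projection. Replacing such a description by one polynomial inequality gives a single smooth constraint. The price is the degree of the polynomial, so one would like to know what degree a given accuracy requires.

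Jones [1] showed that one-sided approximation of a function yields approximation of its sublevel sets. From this he derived convergent Sum-of-Squares (SOS) schemes for intersections, unions, Minkowski sums and Pontryagin differences, extending [2]–[4]. His theorems give no rate. A rate for the related volume hierarchy was proved in [5]. Approximation of convex bodies by algebraic ones goes back to [6], and the rate $O(1/d)$ for Lipschitz starshaped sets was obtained in [7].

Only the sign of the polynomial matters, however, and a sign can be approximated much faster than a function. Beigel, Reingold and Spielman [9] used Newman's rational functions [8] to represent intersections of halfspaces by polynomial signs. Sherstov [10] proved that their logarithmic degree is of optimal order for the intersection of two majorities, which is a discrete version of a single corner.

The main contribution of this paper is the exact exponent for every bounded planar semialgebraic set, with arbitrary singularities (Theorem 1).

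- For a set **without corners**, error $\varepsilon$ requires degree $(1+o(1))\sqrt{\mathcal D\log(1/\varepsilon)/\pi}$, unless the set is already a sublevel set. The number $\mathcal D$ is a **conformal invariant** of the complexified boundary.
- For a set **with corners**, it requires degree $(1+o(1))\sqrt\kappa\,\log(1/\varepsilon)/\pi$. The rational number $\kappa$ is a sum of **local** contributions. It does not depend on the degrees of the boundary curves or on the positions of the corners.

The proofs draw on several known ideas. Lemma 5 is a Riemann surface version of Gonchar's solution of the Zolotarev problem [11]. The constant $\pi$ at corners comes from the amoeba inequality of Passare and Rullgård [12], [13]. Its constructive counterpart, Lemma 6, amounts to the positivity of the Husimi function of the grid state in [14]. We count leading exponents as in the theory of Okounkov bodies [15], and we reduce degrees by Demailly's approximation method [16]. Proposition 3 is similar in spirit to the almost everywhere comparison property that Li [17] derives from valuative independence.

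### A. Application to Path Planning and Obstacle Avoidance

In [1], an obstacle is enlarged by the shape of the vehicle and then enclosed in a polynomial sublevel set. Theorem 1 determines how much free space any such enclosure must waste. For a convex $N$-gon and a circular vehicle, the enlarged obstacle has a $C^1$ boundary. Even so, it needs asymptotically $2/\sqrt3$ times the degree needed for the polygon itself (Example 2).

## II. Notation

Throughout, $\Lambda\subset\mathbb R^2$ is a closed disc and $X$ is an open semialgebraic set whose boundary lies in the interior of $\Lambda$. Openness is no restriction for volume, since a semialgebraic set differs from its interior by a null set. We put $s=-1$ on $X$ and $s=1$ elsewhere. Lebesgue measure is $\mu$, and $D_V$ is the measure of the symmetric difference within $\Lambda$. We study

$$E_d(X):=\inf_{p\in\mathbb R_d[x]}D_V\big(\{x\in\Lambda:p(x)<0\},X\big).$$

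The letters $c,C$ denote positive constants that may change from line to line. Exponent vectors carry the maximum norm. A vector in $\mathbb R^2$ is *irrational* if its coordinates are linearly independent over $\mathbb Q$.

## III. Optimal Sublevel Set Approximation

### A. Corners

Embedded resolution of the Zariski closure of $\partial X$ gives a composition $\sigma:Y\to\mathbb P^2$ of blow-ups at real points with the following property. Each real point over $\Lambda$ is the centre of real rational local coordinates $(u,v)$ in which

1. the Jacobian of $\sigma$ is $u^{a-1}v^{b-1}$ times a nonvanishing function, and
2. $s\circ\sigma$ is constant on each open quadrant.

The pattern of four signs is *odd* if their product is $-1$, and *even* otherwise.

**Definition 1.** The finitely many points $y_i$ with an odd pattern are the *corners* of $X$. With $(a_i,b_i)$ their exponents, put

$$\kappa(X):=\sum_i\frac1{a_ib_i}.$$

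Blowing up a corner replaces it by two corners, with exponents $(a+b,b)$ and $(a,a+b)$. This preserves the sum. Blowing up any other point creates no corner. Hence $\kappa$ does not depend on $\sigma$, and it can be computed as soon as 1) and 2) hold in analytic coordinates.

### B. Walls

A *wall* is an irreducible real polynomial $f$, taken up to a scalar, whose zero set contains an arc across which $s$ changes. Let $\Sigma_f$ be the compact Riemann surface of $f=0$, and consider its real arcs lying over $\Lambda$. Let $A_f$ be the closure of those across which $s$ changes, and $B_f$ the closure of those across which it does not.

**Definition 2.** Put $\mathcal D(X):=\sum_f\mathcal D_f$, where the sum runs over the walls and

$$\mathcal D_f:=\inf\Big\{\int_{\Sigma_f}|\nabla h|^2:\ h\in W^{1,2}(\Sigma_f),\ h=1\text{ on }A_f,\ h=0\text{ on }B_f\Big\}.$$

Boundary values are understood as traces. If $B_f$ is empty then $\mathcal D_f=0$. If $B_f$ is nonempty and disjoint from $A_f$, then $0<\mathcal D_f<\infty$ and the minimizer is the continuous solution of the Dirichlet problem.

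**Lemma 1.** If $\kappa(X)=0$ then $A_f\cap B_f=\emptyset$ for every wall.

*Proof.* A common point gives a real branch such that $s$ changes across exactly one of its two halves. The lift of that half to $Y$ lies on a coordinate axis, so the lifted branch is that axis. The pattern at its centre is then odd. ∎

### C. The Main Result

**Theorem 1.** As $d\to\infty$, the following hold.

1. If $\kappa(X)>0$, then $E_d(X)=\exp\big(-(\pi/\sqrt{\kappa(X)}+o(1))\,d\big)$.
2. If $\kappa(X)=0<\mathcal D(X)$, then $E_d(X)=\exp\big(-(\pi/\mathcal D(X)+o(1))\,d^2\big)$.
3. If $\kappa(X)=\mathcal D(X)=0$, then $E_d(X)=0$ for all large $d$.

The same holds for inner approximations $\{x\in\Lambda:p<0\}\subseteq X$ and for outer approximations $\{x\in\Lambda:p\le0\}\supseteq\overline X\cap\Lambda$.

We prove the lower bounds on the error for arbitrary polynomials and the upper bounds for inner approximations. Outer approximations follow by passing to $\mathbb R^2\setminus\overline X$, which has the same invariants. Section IV treats cases 2 and 3, and Section V treats case 1.

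## IV. Approximation of Sets Without Corners

Assume $\kappa(X)=0$. Let $f_1,\dots,f_r$ be the walls with $B_f\neq\emptyset$. Denote their degrees by $m_j$ and their data by $\Sigma_j,A_j,B_j,\mathcal D_j$. We also write $A_j,B_j$ for the images of these arcs in the plane. Put $F=f_1\cdots f_r$ and $f^k=\prod_j f_j^{k_j}$, and let $F_0$ be the product of the other walls.

In $\Lambda$, the function $s':=s\operatorname{sgn}F_0$ changes only across the arcs $A_j$. If $r=0$ it is constant almost everywhere. Then $\pm F_0$, multiplied by the square of a polynomial vanishing on $\partial X$, is an exact inner approximation. This proves case 3. From now on $r\geq1$.

### A. Construction of the Approximation

Call an integer *right* at a point of $A_j$ if it is odd, and at a point of $B_j$ if it is even. Otherwise call it *wrong*. We build a sum of terms in which, near wall $j$, the largest term always contains a right power of $f_j$.

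**Proposition 1.** For every $\varepsilon>0$ and all large $L$ there is an inner approximation with $(\deg p)^2\le(\mathcal D(X)/\pi+\varepsilon)L$ and error at most $e^{-(1-\varepsilon)L}$.

*Proof.* Fix a small $\eta>0$ and put $z_j=(1-\eta)2\pi m_j/\mathcal D_j$.

**Part 1 of proof: the schedule.** We generate *events* $(j,l)$ with *levels* $\lambda_{j,l}$, while updating a number $D$ that starts at $\lceil\eta\sqrt L\rceil$. The events $(j,0)$ come first and have level $0$. The events $(j,1)$ also have level $0$ and are pending.

Repeatedly take a pending event $(j,l)$ of least level and increase $D$ by $m_j$. If $\lambda_{j,l}-\lambda_{j,l-1}\ge L$, this is the *last* event of wall $j$. Otherwise make $(j,l+1)$ pending, with

$$\lambda_{j,l+1}-2\lambda_{j,l}+\lambda_{j,l-1}=z_jD.\tag{1}$$

The process stops, with some final value $D_*$. To each event attach the value of $D$ just after it, and the vector $k$ in which $k_i$ counts the events $(i,l)$, $l\ge1$, still to come. Then $D+\sum_im_ik_i=D_*$.

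Summing over events with $l\geq1$ and using (1) gives

$$\tfrac12\big(D_*^2-\lceil\eta\sqrt L\rceil^2\big)\le\sum m_jD\le L\sum_j\frac{m_j}{z_j}+O(D_*).$$

Therefore

$$D_*^2\le\Big(\frac{\mathcal D(X)}{\pi(1-\eta)}+\eta^2+o(1)\Big)L.\tag{2}$$

In particular, there are $O(\sqrt L)$ events and $D\asymp\sqrt L$ throughout. By (1), $\lambda_{j,l}-\lambda_{j,l-1}\asymp(l-1)\sqrt L$ and $\lambda_{j,l}\asymp l(l-1)\sqrt L$. Hence the number of events between two consecutive events of one wall is bounded independently of $L$.

**Part 2 of proof: fixed auxiliary functions.** Apply Lemma 5 (in the appendix) and take powers. We obtain a common $D_0$ and nonnegative polynomials $q_{j,0},q_{j,1}$ of degree at most $D_0$. They are divisible by each $f_i$ with $i\ne j$, they have finitely many zeros on $A_j\cup B_j$, and on these arcs

$$q_{j,\mathrm{right}}\ge4e^{z_jD_0/2}q_{j,\mathrm{wrong}}.\tag{3}$$

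For $e\in\{0,1\}^r$, the sign $s'\operatorname{sgn}f^e$ changes across exactly those arcs of wall $j$ where $e_j$ is wrong. Near each point of $\Lambda$ it agrees almost everywhere with the sign of a real analytic factor of $F$. At an interior point, take $\pm$ the product of the branches across which it changes; by Lemma 1 both halves of a branch behave alike. At a point of $\partial\Lambda$, take $\pm f^e$.

A partition of unity now gives a $C^\infty$ function $g_e$ with this sign and with $|g_e|\ge c|F|$ on $\Lambda$. On the arcs of wall $j$ where $e_j$ is right, $g_e$ has finitely many zeros, each of finite order.

Let $S$ be a finite set containing these zeros, the zeros of $q_{j,0}q_{j,1}$ on $A_j\cup B_j$, and the singular and isolated points of $\{F_0F=0\}\cap\Lambda$. Put $\delta(x)=c\prod_{P\in S}|x-P|^2$, with $\delta\le1/2$ on $\Lambda$. We will choose $N\ll N_1\ll N_2$ independently of $L$. The constants $C$ below depend on none of these four numbers. We ignore the null set $\partial X\cup S\cup\{F_0F=0\}$.

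Say that $x\in\Lambda$ is *near wall $i$* if $|x-x'|\le\delta(x)^N$ for some $x'\in A_i\cup B_i$. Right and wrong then refer to $x'$. At $x'$, the absolute values of

$$f_j\ (j\ne i),\quad F_0,\quad\nabla f_i,\quad q_{i,0},\quad q_{i,1},\quad g_e\ (e_i\text{ right})$$

are at least $\delta^C$. These functions are Lipschitz. So for large $N$ the same bounds hold at $x$, and (3) holds at $x$ with $2$ in place of $4$. If $x$ is near no wall, the Łojasiewicz inequality gives $|g_e|\ge c|F|\ge\delta^{CN}$ for every $e$.

Choose polynomials $h_e$ with $|h_e-g_e|\le\delta^{N_2}$ on $\Lambda$. To do so, interpolate $g_e$ to high order on $S$, divide the remainder by $\delta^{N_2}$, and apply the Weierstrass theorem.

**Part 3 of proof: the polynomial.** For an event $(j,l)$ with data $D,k$, let $e=k\bmod2$ and $n=\lfloor D/D_0\rfloor$. Define

$$T_{j,l}=\exp(-\lambda_{j,l})\,f^k\,q_{j,e_j}^{\,n}\,h_e,\qquad M_{j,l}=\exp(-\lambda_{j,l})\,|f^k|\,q_{j,e_j}^{\,n}.$$

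For last events, replace $h_e$ by $h_e+\delta^{N_1}F_0f^e$. Put $p=F_0\sum T_{j,l}$. Then $\deg p\le D_*+O(1)$, and

$$s'T_{j,l}\ge M_{j,l}\big(|g_e|-C\delta^{N_1}\big).\tag{4}$$

If $x$ is near no wall, every term has the correct sign, and so does $p$.

Suppose that $x$ is near wall $i$, and call an event $(i,l)$ *right* if its $k_i$ is right. Consider a wrong event $(i,l)$ that is neither first nor last. Its two neighbours are right. By (1), (3) and the bounded number of intervening events,

$$\frac{M_{i,l-1}M_{i,l+1}}{M_{i,l}^2}\ge\delta^Ce^{-z_iD}\big(2e^{z_iD_0/2}\big)^{2n}\ge\delta^{C}4^n.$$

If the first event is wrong, then $M_{i,1}\ge\delta^C2^nM_{i,0}$, because both levels are $0$. If the last event $(i,l)$ is wrong, then $M_{i,l-1}\ge\delta^C2^ne^L|f_i|M_{i,l}$.

Next compare an event $(j,l)$, $j\ne i$, with the latest preceding event $(i,l')$, or with $(i,0)$ if $l=0$. That event has the same $k_i$ and no larger level. Since $f_i$ divides $q_{j,e_j}$ and $n\ge c\sqrt L$, for large $N$ we get

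$$M_{j,l}/M_{i,l'}\le\delta^{(N-C)n-C\sqrt L}\le2^{-\sqrt L}.$$

Suppose that $|f_i(x)|\ge e^{-L}$. By these estimates, every event other than the right events of wall $i$ has

$$M\le e^{-c\sqrt L}\delta^{-C}\max_{\text{right}}M.\tag{5}$$

By (4), right events satisfy $s'T\ge\delta^CM$, and all others satisfy $s'T\ge-C\delta^{N_1}M$. There are $O(\sqrt L)$ events, so $sp>0$ at $x$ for large $L$.

**Part 4 of proof: inclusion and error.** It remains to consider points near wall $i$ with $|f_i|<e^{-L}$. There (5) holds if the last event of wall $i$ is counted among the right ones. That event has $e_i=0$, so $|F_0f^e|\ge\delta^C$.

If $x\notin X$, the modifications made to last events contribute nonnegatively to $s'T$. The events now counted as right then satisfy $s'T\ge\delta^{N_1+C}M$, and all others satisfy $s'T\ge-\delta^{N_2}M$. Thus $p\ge0$ at $x$. By continuity $p\geq0$ on $\Lambda\setminus\overline X$. Multiplying by the square of a fixed polynomial vanishing on $\partial X$ gives an inner approximation.

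Near wall $i$ we have $|f_i|\le C\delta^N$, and hence $|\nabla f_i|\ge c|f_i|^{C/N}$. The level curves of $f_i$ have bounded length in $\Lambda$. By the coarea formula, the error is $O(e^{-(1-C/N)L})$. Taking $\eta$ small and then $N$ large completes the proof. ∎

### B. Optimality

**Proposition 2.** If $E_d(X)<e^{-td^2}$ for infinitely many $d$, then $t\le\pi/\mathcal D(X)$.

*Proof.* Assume $t>0$, put $L=td^2$, and let $p\in\mathbb R_d[x]$ have error less than $e^{-L}$.

**Part 1 of proof: sharing the degree among the walls.** After a rotation, each $f_j$ may be taken monic of degree $m_j$ in $x_2$. Choose $R$ so large that $F$ has distinct roots in $x_2$ whenever $|x_1|=R$. Take a polydisc $K=\{|x_1|\le R,|x_2|\le R'\}\subset\mathbb C^2$ that contains a neighbourhood of $\Lambda$ and all zeros of $F$ with $|x_1|\le R$. Let $\|\cdot\|_K$ and $\|\cdot\|_j$ be the maximum norms on $K$ and on $K\cap\{f_j=0\}$.

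Lagrange interpolation over $|x_1|=R$ and the maximum principle give two facts, with constants independent of the degree. The remainder of a polynomial $q$ modulo $f_j$ has $K$-norm at most $C\|q\|_j$. Also $\|q\|_j\le C\|f_iq\|_j$ for $i\ne j$.

Start with $p_0=p$. While $p_n\ne0$, choose $j_n$ to minimize $\|p_n\|_j$ and divide:

$$p_n=r_n+f_{j_n}p_{n+1}.$$

Then $\deg r_n\le\deg p_n\le d_n:=d-\sum_{l<n}m_{j_l}$. The choice of $j_n$ gives $\|r_n\|_K\le C\|p_n\|_j$ for every $j$, and hence $\|p_{n+1}\|_j\le C\|p_n\|_j$ for $j\ne j_n$.

Fix $j$ and cut the sequence of divisions after each step with $j_n=j$. If the groups start at $n_0=0,n_1,\dots$, we obtain

$$p=\sum_{k\ge0}f_j^k\,g_kb_k,\qquad\deg b_k\le D_{j,k}:=d_{n_k},\qquad\|b_k\|_K\le C^d\|b_k\|_j.\tag{6}$$

Here $g_k$ is the product of the $f_{j_n}\neq f_j$ with $n<n_k$. The last inequality uses $b_k\equiv p_{n_k}$ modulo $f_j$. For $l\ge k$, the polynomial $g_lb_l$ is $g_k$ times a polynomial of degree at most $D_{j,k}$. Each division is by only one wall, so

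$$\sum_j\sum_{k\ge1}m_jD_{j,k}=\sum_{p_{n+1}\ne0}(d_n-d_{n+1})d_{n+1}\le d^2/2.\tag{7}$$

**Part 2 of proof: the dominant power.** Put $h=d^{3/2}$ and $u_k=\log|g_kb_k|$ on $\Sigma_j$. Terms with $b_k=0$ play no role. Work on compact subarcs of $A_j\cup B_j$ in the interior of $\Lambda$ that avoid singular points and the other boundary curves.

Green's representation on $\Sigma_j$ shows that on these subarcs

$$\log|b_k(\xi)|\ge\log\|b_k\|_j+\sum_{\xi'}\log\operatorname{dist}(\xi,\xi')-Cd,$$

where $\xi'$ runs over the $O(d)$ zeros of the homogenization of $b_k$. Discard the points within $d^{-3}$ of a zero of any $b_k$. They have total length $O(1/d)$. At the remaining points,

$$u_k(\xi)=\log\|b_k\|_j+O(d\log d)\quad\text{for all }k.\tag{8}$$

Consider the two points on the normal at $\xi$ where $f_j=\pm e^{-\tau}$, with $h\le\tau\le L-h$. By (6) and (8), $g_kb_k$ equals $(1+o(1))(g_kb_k)(\xi)$ at both points. Suppose that $k$ maximizes $u_k(\xi)-k\tau$ and that $\tau$ is at distance at least $2$ from any change of maximizer. Then term $k$ of (6) exceeds the sum of the others. So the two values of $p$ have opposite signs exactly when $k$ is odd.

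The area element is comparable to $e^{-\tau}d\xi\,d\tau$. Hence the pairs $(\xi,\tau)$ giving a misclassified point have measure $O(e^{-h})$. It follows that the maximizer is right outside a set of pairs of measure $o(d^2)$.

**Part 3 of proof: an energy estimate.** Divide $[0,L]$ into a fixed number $M$ of equal blocks. At each division point $\tau$ choose a maximizer of $\log\|b_k\|_j-k\tau$. These indices are nonincreasing in $\tau$.

Consider one block, with endpoint indices $k_1\le k_2$. Let $J$ be the block shortened by $h$ at both ends, and let $\ell$ be its length. By (8), the maximizers in Part 2 lie in $[k_1,k_2]$ when $\tau\in J$. On $\Sigma_j$ define

$$v_k=\min_{\tau\in J}\max_{k_1\le l\le k_2}\big(u_l+(k-l)\tau\big),\qquad H=\sum_{k=k_1}^{k_2}(-1)^{k+1}(2v_k-v_{k-1}-v_{k+1}).$$

The quantity $2v_k-v_{k-1}-v_{k+1}$ is the length of the part of $J$ on which $k$ is the maximizer. So $|H|\le\ell$. By Part 2, $H/\ell$ tends in measure to $1$ on $A_j$ and to $-1$ on $B_j$. Weak compactness in $W^{1,2}$ and compactness of the trace give

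$$\int_{\Sigma_j}|\nabla H|^2\ge(4\mathcal D_j-o(1))\ell^2.\tag{9}$$

Let $D=D_{j,k_1}$ and subtract $\log|g_{k_1}|+\frac D2\log(1+|x|^2)$ from every $u_l$. This does not change $H$. The new functions satisfy $\Delta u_l\ge-2\pi D\omega$, where $\omega$ is the Fubini–Study form on $\Sigma_j$, of mass $m_j$.

As a function of $(u_l)$, each $v_k$ is convex, piecewise linear and nondecreasing, and it commutes with adding constants. It is therefore a maximum of convex combinations of the $u_l$, each shifted by a constant. Thus $\Delta v_k+2\pi D\omega$ is a positive measure of mass $2\pi m_jD$. The multiples of $\omega$ cancel in $\Delta H$. Smoothing by the heat kernel and integrating by parts gives

$$\int_{\Sigma_j}|\nabla H|^2\le\sup|H|\cdot\|\Delta H\|\le8\pi\ell\,(k_2-k_1+1)\,m_jD_{j,k_1}.\tag{10}$$

Fix $\varepsilon>0$. At most $1/\varepsilon$ blocks have $D_{j,k_1}-D_{j,k_2}>\varepsilon d$. For every other block, (9) and (10) yield

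$$(\mathcal D_j-o(1))\ell\le2\pi m_j\Big(d+\sum_{k_1<k\le k_2}(D_{j,k}+\varepsilon d)\Big).$$

Sum over these blocks and over $j$, use (7), and let $d\to\infty$. We obtain $(1-\frac1{\varepsilon M})\,t\,\mathcal D(X)\le\pi+C\varepsilon$. Now let $M\to\infty$ and then $\varepsilon\to0$. ∎

Propositions 1 and 2 prove case 2 of Theorem 1.

## V. Approximation of Sets With Corners

Assume $\kappa=\kappa(X)>0$. Rescale the coordinates $z=(u,v)$ at each corner so that they are holomorphic coordinates near the closed unit bidisc, with properties 1) and 2) valid there. Put

$$T_i(L)=\{w\in[0,\infty)^2:a_iw_1+b_iw_2\le L\},\qquad\text{so that}\qquad\sum_i\mu(T_i(L))=\kappa L^2/2.$$

An error of $e^{-Ld}$ requires correct signs at the points $(\pm e^{-dw_1},\pm e^{-dw_2})$ for most $w\in T_i(L)$. We show that the threshold for this total area is $\pi^2/2$.

### A. Counting Exponents

Let $f_{i,\beta}$ be the Taylor coefficients of $f\circ\sigma$ at $y_i$, and let $N_i(f)=\operatorname{conv}\{\beta:f_{i,\beta}\ne0\}+[0,\infty)^2$. A *weighted polynomial* is a formal product $F=\prod f_j^{t_j}$ of nonzero polynomials with rational exponents $t_j\ge0$. We set

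$$\deg F=\sum t_j\deg f_j,\qquad N_i(F)=\sum t_jN_i(f_j),\qquad\nu_{i,w}(F)=\min_{\alpha\in N_i(F)}\alpha\cdot w.$$

Every $F$ has the same degree and polygons as some $f^{1/n}$.

The vertices of $N_i(F)$ have norm $O(\deg F)$. Indeed, write the divisor of $f$ on $Y$ as $kC_u+R$, where $C_u$ is the curve $u=0$ and $C_u\not\subset R$. Both $k$ and $R\cdot C_u$ are $O(\deg f)$. This bounds one extreme vertex, and the other is symmetric.

At a given corner, let $Z$ be the product of the numerators and denominators of $u$ and $v$ in lowest terms. Every curve through $y_i$ on which $Z\circ\sigma$ vanishes is exceptional or a zero curve of $uv$. Hence $Z\circ\sigma$ is a unit times a monomial $z^\zeta$. For rational $r$ and $\beta$ with $|\beta|\le r$, the product $Z^rz^\beta$ is a weighted polynomial whose polygon at $y_i$ has the single vertex $r\zeta+\beta$.

**Lemma 2.** Let $F,H$ be weighted polynomials of degree at most $D\in\mathbb Q$, and put $m_j(w)=\min(\nu_{j,w}(F),\nu_{j,w}(H))$. Let $\mathcal C$ be a closed rational cone in the quadrant on which $\nu_{i,w}(H)$ is linear. Suppose that $\alpha\in\mathbb Q^2$ satisfies $\alpha\cdot w\ge m_i(w)$ outside the interior of $\mathcal C$. Then for each $\varepsilon>0$ there is $F'$ of degree at most $D+\varepsilon$ such that

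- $N_i(F')$ contains a point within $\varepsilon$ of $\alpha$;
- each vertex of each $N_j(F')$ is within $\varepsilon$ of a vertex of $N_j(F)$ or $N_j(H)$, or else $j=i$ and it is within $\varepsilon$ of $\alpha$.

*Proof.* Put $m_i'(w)=\min(m_i(w),\alpha\cdot w)$ and $m_j'=m_j$ for $j\ne i$. Blow up the corners and then successive nodes. This subdivides the quadrants, with a curve $C_w$ for each primitive ray $w$. Continue until the edges of $\mathcal C$ are rays and all the functions just named are linear on each cone.

Let $\mathcal L$ be the pullback of a line. View $F$ and $H$ as effective $\mathbb Q$-divisors of class $D\mathcal L$, and let $W$ be their coefficientwise minimum. The class $D\mathcal L-W$ is nef, since it has two effective representatives without a common component.

Define $W'$ by lowering the coefficient of $C_w$ from $m_i(w)$ to $m_i'(w)$ for each ray interior to $\mathcal C$. Intersections of the class with all other curves can only increase. Since $\nu_{i,w}(H)$ is linear on $\mathcal C$, the only other components of $W'$ meeting such a $C_w$ are its neighbours $C_{w_\pm}$. Write $w_-+w_+=kw$, so that $C_w^2=-k$. By concavity,

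$$(D\mathcal L-W')\cdot C_w=km_i'(w)-m_i'(w_-)-m_i'(w_+)\ge0.$$

So $D\mathcal L-W'$ is nef. Add a small rational multiple $\varepsilon'$ of an ample class $a\mathcal L-W''$, with $W''$ exceptional. The sum is ample [18], so some multiple, by $n$ say, has a member avoiding all the nodes. Adding $n(W'+\varepsilon'W'')$ to that member gives the pullback of a plane curve $f'=0$ of degree $n(D+\varepsilon'a)$.

For $F'=f'^{1/n}$, the function $\nu_{j,w}(F')$ is linear on each cone and equals $m_j'+O(\varepsilon')$ on the rays. Its gradients are the vertices of $N_j(F')$, and both claims follow. ∎

Fix a rational $D>0$ and a nonempty set of corners. To each of them attach a concave Lipschitz function $c_i:\mathbb R^2\to\mathbb R$ that is nondecreasing in both variables. Put $c(F)=\min_i\min_{N_i(F)}c_i$.

We call $\alpha$ *attained* at $y_i$ if there are $F_n$ of degree at most $D$ and $\alpha_n\in N_i(F_n)$ with $\alpha_n\to\alpha$ and $c(F_n)\to c_i(\alpha)$. These points form a closed set $S_i$.

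We call $\alpha$ *exposed* at $y_i$ if there is $\gamma>0$ with the following property. For all $|\alpha'-\alpha|<\gamma$ and $\varepsilon>0$, some $F$ of degree at most $D+\varepsilon$ has a point of $N_i(F)$ within $\varepsilon$ of $\alpha'$, and every vertex $\beta$ of every $N_j(F)$ satisfies

$$c_j(\beta)\ge c_i(\alpha)+\gamma,\qquad\text{or}\qquad j=i\ \text{ and }\ |\beta-\alpha'|\le\varepsilon.\tag{11}$$

These points form an open set $O_i$.

**Proposition 3.** We have $\sum\mu(S_i)\ge D^2/2\ge\sum\mu(O_i)$. Moreover, almost every $\alpha\in S_i$ at which $\nabla c_i$ is irrational lies in $O_i$.

*Proof.* **Part 1 of proof: the first inequality.** For an integer $m$, order the pairs $(i,\beta)$ by $c_i(\beta/m)$, then by $i$, then lexicographically. The *leading pair* of $f$ is the least pair with $f_{i,\beta}\neq0$. By concavity and monotonicity, its $\beta$ is a vertex of $N_i(f)$.

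A vector space of polynomials has as many leading pairs as its dimension. In degree at most $Dm$, the points $\beta/m$ lie in a fixed compact part of $S_i$. Counting lattice points as $m\to\infty$ gives the inequality.

**Part 2 of proof: the second inequality.** Let $\alpha\in O_i$, let $r$ be small and rational, and take $F$ as in (11) with $\alpha'=\alpha-r\zeta$. For sufficiently divisible $m$, the space

$$(FZ^r)^m\cdot\operatorname{span}\{z^\beta:\beta\in\mathbb Z^2,\ |\beta|\le rm\}$$

has dimension at least $(2rm)^2$. It consists of polynomials of degree at most $m(D+\varepsilon+2r\deg Z)$. Vertices of a product are sums of vertices of its factors. So by (11) and monotonicity, each nonzero element has a leading pair $(i,\beta)$ with $|\beta/m-\alpha|\le r+\varepsilon$.

Take finitely many such closed squares, disjoint at each corner, with half-sides $r\le r_0$. For small $\varepsilon$ their spaces form a direct sum. Hence their total area is at most $(D+Cr_0)^2/2$. Apply Vitali's covering theorem and let $r_0\to0$.

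**Part 3 of proof: attained points are exposed.** Let $\lambda^*=\sup\{c(F):\deg F\le D\}$. The gradient of $c_i$ vanishes almost everywhere on a level set. So we may assume that $\lambda:=c_i(\alpha)<\lambda^*$. For each nonzero rational $e\ge0$ put

$$k_e(t)=\inf\{\nu_{i,e}(F):\deg F\le D,\ c(F)\ge t\},\qquad t<\lambda^*.$$

This function is nondecreasing, and taking products shows that it is convex. It is therefore locally Lipschitz. Since $\alpha\in S_i$, we have $k_e(c_i(\alpha))\le\alpha\cdot e$.

Suppose that $\alpha$ is a density point of the set where equality holds, and put $w=\nabla c_i(\alpha)$. Approach $\alpha$ within that set along a direction perpendicular to $w$. The left side changes only to lower order, so $e$ is parallel to $w$. This is impossible for irrational $w$. Thus we may assume that $k_e(\lambda)<\alpha\cdot e$ for all rational $e$.

Choose $H$ of degree at most $D$ with $c(H)>\lambda$. The irrational vector $w$ is interior to a cone $\mathcal C$ of linearity of $\nu_{i,\cdot}(H)$, with rational edges $e_1,e_2$. By continuity of $k_{e_l}$, there are $F_l=f_l^{1/n}$ of degree at most $D$ with $c(F_l)>\lambda$ and $\nu_{i,e_l}(F_l)<\alpha\cdot e_l$. For generic $t$, the single weighted polynomial $F=(f_1+tf_2)^{1/n}$ satisfies all these inequalities.

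Every $\beta\in N_i(F)\cup N_i(H)$ has $\lambda<c_i(\beta)\le\lambda+w\cdot(\beta-\alpha)$. So the concave homogeneous function $w'\mapsto m_i(w')-\alpha\cdot w'$ is positive at $w$ and negative at $e_1$ and $e_2$. It is therefore negative outside $\mathcal C$. The same holds for all $\alpha'$ near $\alpha$, and Lemma 2 gives (11). ∎

### B. Optimality

**Proposition 4.** If $E_d(X)<e^{-Ld}$ for infinitely many $d$, with $L>0$, then $\kappa L^2\le\pi^2$.

*Proof.* Take corresponding polynomials $p_d$. Normalize them to have maximum modulus $1$ on a complex ball containing the images of the closed bidiscs. Put

$$\varphi_{i,d}(w)=-d^{-2}\log\max\{|p_d\circ\sigma|:|u|\le e^{-dw_1},\ |v|\le e^{-dw_2}\}.$$

These functions are nonnegative and concave. They are locally bounded, by the Bernstein–Walsh inequality, because the image of each such bidisc contains a ball of radius $e^{-O(d)}$. Pass to a subsequence along which $\varphi_{i,d}\to\varphi_i$ locally uniformly on $(0,\infty)^2$.

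**Part 1 of proof: curvature of $\varphi_i$.** The area element is comparable to $d^2e^{-d(a_iw_1+b_iw_2)}dw$. So for all $w\in T_i(L)$ outside a set of measure $o(1)$, the four values of $p_d\circ\sigma$ at $(\pm e^{-dw_1},\pm e^{-dw_2})$ have negative product. Replace $p_d\circ\sigma$ by a Taylor polynomial $P_d$ of so high a degree that this property and the limit $\varphi_i$ are unchanged.

For such $w$, the polynomial $P_d$ has a zero on the torus $|u|=e^{-dw_1}$, $|v|=e^{-dw_2}$. Otherwise the number $k$ of zeros of $P_d(\cdot,v)$ in the disc would be constant along the $v$-circle. Then $P_d(u,v)P_d(-u,v)$ would have sign $(-1)^k$ at both real values of $v$, and the product would be positive.

Let $M(w)$ and $R(w)$ be the maximum and the mean of $\log|P_d|$ on this torus. The Poisson inequality in the bidisc gives

$$0\le M(w)-R(w)\le C\big(M(w)-M(w+(1,1)/d)\big)=o(d^2),$$

locally uniformly. Thus $-R/d^2\to\varphi_i$. By Theorem 2 (in the appendix) and weak continuity, the Monge–Ampère measure of $-\varphi_i$ is at least $\mu/\pi^2$ in the interior of $T_i(L)$.

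**Part 2 of proof: gradients are attained.** Take convex bodies $T_i$ in the interiors of the $T_i(L)$. Set $D=1$ and $c_i(\alpha)=\min_{w\in T_i}(\alpha\cdot w-\varphi_i(w))$. Let $w$ be an interior point of $T_i$ at which $\varphi_i$ is differentiable. We claim that $\nabla\varphi_i(w)\in S_i$.

Fix $m$. Apply Theorem 3 with $\psi=(m/d)\log|p_d|$, at the image of a point where the maximum defining $\varphi_{i,d}(w)$ is attained. The resulting functions $f^{(d)}$ are polynomials of degree at most $m$, by their growth. They are bounded as $d\to\infty$, because $\psi\le0$ on our ball.

Pull the integral back to the bidisc belonging to some $w'\in T_j$. The map $\sigma$ is injective off the axes, and monomials are orthogonal. Hence

$$|f^{(d)}_{j,\beta}|\le C_\beta\exp\big(d(\beta\cdot w'-m\varphi_{j,d}(w')+L)\big).$$

Minimizing over $w'$ gives, for each fixed $(j,\beta)$ and large $d$,

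$$|f^{(d)}_{j,\beta}|\le\exp\big(d(mc_j(\beta/m)+L+1)\big).\tag{12}$$

At the chosen point, $|f^{(d)}|=\exp(-md\varphi_{i,d}(w))$. The Taylor terms with $\beta\cdot w>m\varphi_i(w)+1$ contribute negligibly there. So along a subsequence some fixed $\beta_0=m\alpha_m$ satisfies

$$|f^{(d)}_{i,\beta_0}|\ge e^{d(m\lambda_m-1)},\qquad\lambda_m:=\alpha_m\cdot w-\varphi_i(w).$$

Compare this with (12). On $\mathbb C_m[x]$, the functional $f\mapsto f_{i,\beta_0}$ cannot lie in the span of those $f\mapsto f_{j,\beta}$ with $c_j(\beta/m)\le\lambda_m-(L+3)/m$. Choose $f$ annihilated by all the latter but not by the former. Then

$$\lambda_m\ge c_i(\alpha_m)\ge c(f^{1/m})\ge\lambda_m-(L+3)/m.$$

In particular, $\varphi_i(w')\le\varphi_i(w)+\alpha_m\cdot(w'-w)+O(1/m)$ on $T_i$. Therefore $\alpha_m\to\nabla\varphi_i(w)$, which proves the claim.

By Part 1, the gradients of $\varphi_i$ at irrational interior points of $T_i$ fill a set of measure at least $\mu(T_i)/\pi^2$. At almost every such $\alpha=\nabla\varphi_i(w)$ we have $\nabla c_i(\alpha)=w$. Proposition 3 now gives $\sum\mu(T_i)/\pi^2\le1/2$. Let $T_i$ increase to $T_i(L)$. ∎

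### C. Existence of the Approximation

**Proposition 5.** If $L>0$ and $\kappa L^2<\pi^2$, then for all large $d$ there is an inner approximation of degree at most $d$ with error $O(de^{-Ld})$.

The proof is by duality and occupies this subsection. Choose a rational $\eta\in(0,1/3)$ such that $D=1-3\eta$ satisfies $\kappa L^2<\pi^2D^2$. Write $T_i=T_i(L)$.

Cover the real points over $\Lambda$ by finitely many charts $\{|u|,|v|<1\}$ as in Section III, the odd ones being the corner charts. Choose finitely many regular functions separating the points of $Y(\mathbb R)$. Let $\Pi$ be a nonzero polynomial that vanishes on $\partial X$ and is divisible by the numerators and denominators of all these functions and coordinates.

Define the compact set $K_d$ by removing from $\{x\in X\cap\Lambda:|\Pi(x)|\ge e^{-Kd}\}$ the images of the sets $|u|^{a_i}|v|^{b_i}<e^{-Ld}$ in the corner charts. For a large constant $K$, the part of $X\cap\Lambda$ outside $K_d$ has area $O(de^{-Ld})$. It suffices to find $p\in\mathbb R_d[x]$ with $sp>0$ on $K_d\cup(\Lambda\setminus X)$.

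Suppose that this fails for infinitely many $d$, and consider only these $d$ from now on. Convex separation gives probability measures $\rho_d$ on $K_d\cup(\Lambda\setminus X)$ with

$$\int sp\,d\rho_d=0\qquad\text{for all }p\in\mathbb R_d[x].\tag{13}$$

**The limit of the measures.** The resolution, charts, separating functions and $\Pi$ are defined over a countable subfield of $\mathbb R$. Let $\mathcal P$ be the set of nonzero polynomials over that field. Any complex polynomial can be replaced by an element of $\mathcal P$ with the same polygons and no larger degree. Indeed, this amounts to linear equations over the field and finitely many linear nonvanishing conditions. So all weighted polynomials may be formed from $\mathcal P$.

The space $\Omega=[0,\infty]^{\mathcal P}$ is compact and metrizable, and it contains the points $\nu_{i,w}$. Each $\nu\in\Omega$ extends linearly to formal products. A point $x\in\Lambda$ defines $\nu_d^x\in\Omega$ by

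$$\nu_d^x(f)=\max\big(0,-d^{-1}\log|f(x)|\big).$$

Limits of such points as $d\to\infty$ are additive on products. We use two further facts about sequences $x_d$.

- **(P1)** Suppose the $x_d$ lie in the chart of $y_i$ and $-d^{-1}(\log|u|,\log|v|)$ tends to an irrational $w$. Then $\nu_d^{x_d}\to\nu_{i,w}$. This holds because a single monomial dominates each Taylor series.
- **(P2)** Suppose $\nu_d^{x_d}\to\nu_{i,w}$ with $w_1,w_2>0$. Then $\sigma^{-1}(x_d)\to y_i$. This holds because $\nu_{i,w}(\psi-\psi(y_i))>0$ for each separating function $\psi$.

Push $\rho_d$ forward to $\Omega$ and pass to a subsequence with a rate function $\theta_0$, as in Theorem 4. Choose $t_{fg}>0$ with $\sum t_{fg}(1+\deg f+\deg g)\le\eta$, and put

$$\chi(\nu)=\sum_{f,g\in\mathcal P}t_{fg}\big(1-e^{-\min(\nu(f),\nu(g))}\big),\qquad\theta=\theta_0+\chi.$$

The concave term $\chi$ spends a fraction $\eta$ of the degree in order to make minima strict.

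Given $\nu_0\in\Omega$ and a finite set $\mathcal F\subset\mathcal P$, let $\mathcal F_0=\{f\in\mathcal F:\nu_0(f)<\infty\}$ and $\Delta_f=\nu(f)-\nu_0(f)$. Define

$$\Gamma(\nu)=\sum_{f\in\mathcal F_0}\min(|\Delta_f|,\Delta_f^2)+\sum_{\substack{f,g\in\mathcal F_0\\\nu_0(f)=\nu_0(g)}}|\nu(f)-\nu(g)|+\sum_{f\in\mathcal F\setminus\mathcal F_0}e^{-\nu(f)},$$

with $\Gamma=\infty$ if $\nu$ is infinite somewhere on $\mathcal F_0$. As $\mathcal F$ and $\delta>0$ vary, the sets $\{\Gamma<\delta\}$ form a neighbourhood base at $\nu_0$. Functions on $\Omega$ are evaluated at $x$ through $\nu_d^x$.

**Lemma 3.** For each $\nu_0$ and $\mathcal F$ there is $b>0$ with the following property. Let $\delta>0$. Let $q$ be continuous on $\{\Gamma<\infty\}$ with $0\le q\le b\sum_{\mathcal F_0}|\Delta_f|$. Let $Q_d$ be real rational functions such that, for large $d$,

- $Q_d\prod_{\mathcal F_0}f^{\lfloor bd\rfloor}$ is a polynomial, and the degree of the numerator of $Q_d$ exceeds that of its denominator by at most $\eta d/2$;
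- $|Q_d|\le e^{d^2q+O(d)}$ where $\Gamma<\infty$;
- $sQ_d\ge e^{d^2q-O(d)}$ on $\operatorname{supp}\rho_d\cap\{\Gamma<\delta\}$.

Then no $F$ of degree at most $1-2\eta$ with $\theta(\nu_0)+\nu_0(F)<\infty$ satisfies

$$\theta(\nu)+\nu(F)\ge\theta(\nu_0)+\nu_0(F)+q(\nu)-b\Gamma(\nu)-b\delta/2\quad\text{on }\{\Gamma<\infty\}.\tag{14}$$

*Proof.* We bound the increment from $\nu_0$ to $\nu$ of each bracket in $\chi$. Let $t=\min(\nu_0(f),\nu_0(g))$.

- If $t=\nu_0(f)<\nu_0(g)$, the increment is at most $e^{-t}\Delta_f$.
- If $\nu_0(f)=\nu_0(g)<\infty$, it is at most $\frac12e^{-t}(\Delta_f+\Delta_g-|\nu(f)-\nu(g)|)$.
- If $f=g$ and $t<\infty$, it is at most $e^{-t}(\Delta_f-c\min(|\Delta_f|,\Delta_f^2))$.
- If $t=\infty$, it is at most $0$, and it equals $-e^{-\nu(f)}$ when $f=g$.

Add enough of these bounds and estimate the tail of $\chi$ uniformly. For some $b>0$ independent of $\delta$, we obtain a finite formal product $F^*$, with real exponents and degree at most $\eta$, such that

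$$\nu(F^*)-\nu_0(F^*)\ge\chi(\nu)-\chi(\nu_0)+2b\Gamma(\nu)-b\delta/4.\tag{15}$$

Each $f\in\mathcal F_0$ has exponent at least $2b$ in $F^*$, and $\nu_0$ is finite on all its factors.

Suppose that (14) holds. Write $FF^*=\prod f^{t_f}$ and put $p_d=Q_d\prod f^{2\lceil t_fd/2\rceil}$. For large $d$ this is a polynomial of degree at most $d$. The function $g=\nu(FF^*)-q$, extended by $\infty$, is continuous from $\Omega$ to $(-\infty,\infty]$.

On the support of $\rho_d$ we have $|p_d|\le e^{-d^2g+O(d)}$ everywhere, $sp_d\ge0$ where $\Gamma<\delta$, and $sp_d\ge e^{-d^2g-O(d)}$ near $\nu_0$. By (13) and Theorem 4,

$$\min_{\Gamma\ge\delta}(\theta_0+g)\le(\theta_0+g)(\nu_0).$$

But (14) and (15) give $\theta_0+g\ge(\theta_0+g)(\nu_0)+b\Gamma-3b\delta/4$. This is a contradiction. ∎

Call $\nu_0$ a *contact point* if, for every $\varepsilon>0$, some $F$ of degree at most $1-2\eta$ satisfies

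$$\theta(\nu_0)+\nu_0(F)\le\min_{\nu\in\Omega}\big(\theta(\nu)+\nu(F)\big)+\varepsilon<\infty.$$

At a contact point, (14) can be satisfied whenever $q\le b\Gamma$.

**Lemma 4.** Every contact point is $\nu_{i,w}$ for some corner $y_i$ and some irrational $w\in T_i$.

*Proof.* If the images of $K_d$ avoid a neighbourhood of $\nu_0$ for all large $d$, then $Q_d=1$ and $q=0$ contradict Lemma 3. So $\nu_0$ is a limit of points of $K_d$, and $\nu_0(\Pi)\le K$. If $\nu_0=\nu_{i,w}$ with $w$ irrational, then (P2) and the definition of $K_d$ give $w\in T_i$. Assume therefore that $\nu_0$ is not of this form.

For each chart put $w(\nu)=(\nu(u),\nu(v))$, where the value of a quotient is the difference of the values. Discard the odd charts with $w(\nu_0)$ irrational. By (P1), for large $d$ they contain no $x$ with $\nu_d^x$ near $\nu_0$. In each remaining odd chart, make a unimodular monomial substitution so that $\nu_0(v)=0$. In that chart, $s$ is still a function of the signs of $u$ and $v$.

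Let $\mathcal F$ contain $\Pi$, the numerators and denominators of all the coordinates, and enough further elements to exclude the discarded charts when $\delta$ is small. Let $b$ be given by Lemma 3.

In each remaining chart $y$, apply Lemma 6 (in the appendix) with $w_0=w(\nu_0)$. Take $G=\operatorname{diag}(t,t)$ in even charts and $G=\operatorname{diag}(t,1/t)$ in odd charts. This gives $\Theta_y$ for the pattern of the chart and $\Theta_y^+$ for the pattern $+1$, with a common function $q_y$.

Suppose a coordinate of $w(\nu)$ deviates from that of $w_0$ by $\Delta$. If its entry in $G$ is $t$, it contributes at most $\min(r|\Delta|,\Delta^2/2t)$ to $q_y$. If its entry is $1/t$, it contributes at most $r|\nu(v)|$, and $|\nu(v)|$ occurs in the middle sum of $\Gamma$. Hence $q:=\sum_yq_y\le b\Gamma$ for large $t$ and small $r$.

For small $\delta$ and large $d$, we have $c\le|\Theta_y/\Theta_y^+|\le C$ on $\{\Gamma<\delta\}$. At the points of this set that lie in chart $y$, the quotient has sign $s$. Approximate a partition of unity, subordinate to the charts, by fixed polynomials $\omega_y$ in the separating functions. If the approximation is close enough, then $s\sum_y\omega_y\Theta_y/\Theta_y^+\ge c/2$ on $\{\Gamma<\delta\}$.

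With $r$ chosen small enough, the functions

$$Q_d=\sum_y\omega_y\Theta_y\prod_{y'\ne y}\Theta_{y'}^+$$

satisfy all the hypotheses of Lemma 3. This contradicts the contact property. ∎

*Proof of Proposition 5.* Put

$$c_i(\alpha)=\min_{w\in T_i}\big(\theta(\nu_{i,w})+\alpha\cdot w\big),$$

keeping only the corners where this is finite. Lemma 4 with $F=1$ shows that there is at least one. For $\deg F\le1-2\eta$, every minimizer of $\theta(\nu)+\nu(F)$ is a contact point. Therefore

$$\min_{\nu\in\Omega}\big(\theta(\nu)+\nu(F)\big)=c(F).\tag{16}$$

Let $c_i$ be differentiable at $\alpha\in S_i$, and put $w_0=\nabla c_i(\alpha)$ and $\nu_0=\nu_{i,w_0}$. Then $c_i(\alpha)=\theta(\nu_0)+\alpha\cdot w_0$. For the $F_n$ in the definition of $S_i$,

$$\theta(\nu_0)+\nu_0(F_n)\le c_i(\alpha)+o(1)=c(F_n)+o(1).$$

So $\nu_0$ is a contact point, and $w_0$ is irrational by Lemma 4. By Proposition 3, almost every point of $S_i$ is exposed.

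All supergradients of $c_i$ lie in $T_i$. Its Alexandrov Hessian therefore satisfies

$$\sum_i\int_{S_i}\det\nabla^2c_i\le\sum_i\mu(T_i)=\frac{\kappa L^2}2<\frac{\pi^2D^2}2\le\pi^2\sum_i\mu(S_i).$$

Thus some exposed $\alpha\in S_i$ is a point of twice differentiability with $\det\nabla^2c_i(\alpha)<\pi^2$. Choose a matrix $G\succ-\nabla^2c_i(\alpha)$ with $\det G<\pi^2$. For small $\beta$,

$$c_i(\alpha+\beta)\ge c_i(\alpha)+w_0\cdot\beta-\tfrac12\beta^\top G\beta.$$

By (P2), for large $d$ all $x$ with $\nu_d^x$ near $\nu_0$ lie in the chart of $y_i$. Choose $\mathcal F$ accordingly, containing $\Pi$ and the numerators and denominators of $u$ and $v$, and take $b$ from Lemma 3. For a small rational $r$ and then a small $\delta$, the functions $Q_d=\Theta$ and $q$ of Lemma 6 satisfy the hypotheses of Lemma 3.

Take $F_1$ as in (11) with $\alpha'=\alpha-r\zeta$, and put $F=F_1Z^r$. For rational $|\beta|\le r$, the weighted polynomial $Fz^\beta$ has degree at most $1-2\eta$, and (11) gives $c(Fz^\beta)\ge c_i(\alpha+\beta)-C\varepsilon$. By (16), on $\{\Gamma<\infty\}$,

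$$\theta(\nu)+\nu(F)\ge c_i(\alpha)-\beta\cdot(w(\nu)-w_0)-\tfrac12\beta^\top G\beta-C\varepsilon.$$

Maximizing over $\beta$ gives $\theta(\nu)+\nu(F)\ge c_i(\alpha)+q(\nu)-C\varepsilon$. We also have $\theta(\nu_0)+\nu_0(F)\le c_i(\alpha)+C\varepsilon$. For small $\varepsilon$ these two inequalities imply (14), contrary to Lemma 3. ∎

Propositions 4 and 5 prove case 1, and Theorem 1 follows.

## VI. Examples

Suppose that near some point $\partial X$ consists of two arcs ending there, across both of which $s$ changes. Suppose they lie on distinct smooth analytic curves with intersection multiplicity $k$. This point contributes $2/(k+1)$ to $\kappa$.

To see this, take the curves to be $x_2=0$ and $x_2=x_1^k$. After $k$ blow-ups we have $x_2=x_1^kv$, with Jacobian $x_1^k$. The points $v=0$ and $v=1$ of the last exceptional curve are corners with exponents $(k+1,1)$. At the other nodes $s$ depends only on the sign of $x_2$, so the pattern is even.

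**Example 1 (Unions).** The union of three discs in [1, Example 1] has two transversal crossings on its boundary. Its optimal error is $\exp(-(\pi/\sqrt2+o(1))d)$.

**Example 2 (Minkowski sums and Pontryagin differences).** A convex $N$-gon $P$ has $\kappa=N$. Its Minkowski sum with a disc $B$ has $2N$ junctions with $k=2$, so $\kappa=4N/3$. Hence

$$E_d(P\oplus B)=\exp\Big(-\Big(\frac\pi2\sqrt{\frac3N}+o(1)\Big)d\Big),$$

whatever the radius. For the pentagon and disc of [1, Example 2], the sum has $\kappa=20/3$. The difference $P\ominus B$ is again a pentagon and has $\kappa=5$.

**Example 3 (One of two ovals).** Let

$$X=\{x_1>0,\ x_2^2<(1-x_1^2)(x_1^2-k^2)\},\qquad0<k<1,$$

and let $\Lambda$ contain both ovals of this quartic in its interior. There are no corners. The coordinate $x_1$ presents the Riemann surface as a double cover of the sphere, and $A_f$ and $B_f$ are the preimages of $[k,1]$ and $[-1,-k]$. This planar condenser has Dirichlet energy $K'(k)/K(k)$, in terms of complete elliptic integrals. So $\mathcal D=2K'(k)/K(k)$. For $k=1/\sqrt2$ we get

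$$E_d(X)=\exp\big(-(\pi/2+o(1))d^2\big).$$

## VII. Conclusion

Two invariants determine the optimal rate of volume approximation by one polynomial inequality in the plane: a weighted number of corners and, when that vanishes, a conformal capacity. The rates bound every numerical scheme, including those of [1], but we do not claim that those schemes attain them. The proofs use intersection theory on surfaces and potential theory on curves, and they do not give the exact exponents in dimension three or more.

## References

[1] M. Jones, "Sublevel set approximation in the Hausdorff and volume metric with application to path planning and obstacle avoidance," arXiv:2303.06778, 2023.

[2] D. Henrion, J. B. Lasserre and C. Savorgnan, "Approximate volume and integration for basic semialgebraic sets," *SIAM Rev.* 51, 2009.

[3] J. B. Lasserre, "Tractable approximations of sets defined with quantifiers," *Math. Program.* 151, 2015.

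[4] F. Dabbene, D. Henrion and C. Lagoa, "Simple approximations of semialgebraic sets and their applications to control," *Automatica* 78, 2017.

[5] M. Korda and D. Henrion, "Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets," *Optim. Lett.* 12, 2018.

[6] P. C. Hammer, "Approximation of convex surfaces by algebraic surfaces," *Mathematika* 10, 1963.

[7] C. Meroni, J. Miller and M. Velasco, "Approximation of starshaped sets using polynomials," arXiv:2505.24352, 2025.

[8] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.* 11, 1964.

[9] R. Beigel, N. Reingold and D. Spielman, "PP is closed under intersection," *J. Comput. System Sci.* 50, 1995.

[10] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.* 42, 2013.

[11] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.* 7, 1969.

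[12] M. Passare and H. Rullgård, "Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope," *Duke Math. J.* 121, 2004.

[13] G. Mikhalkin and H. Rullgård, "Amoebas of maximal area," arXiv:math/0010087, 2000.

[14] D. Gottesman, A. Kitaev and J. Preskill, "Encoding a qubit in an oscillator," *Phys. Rev. A* 64, 2001.

[15] D. Witt Nyström, "Transforming metrics on a line bundle to the Okounkov body," *Ann. Sci. Éc. Norm. Supér.* 47, 2014.

[16] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.* 1, 1992.

[17] Y. Li, "Valuative independence and metric SYZ conjecture," arXiv:2605.00516, 2026.

[18] R. Lazarsfeld, *Positivity in Algebraic Geometry I*, Springer, 2004, Section 1.4.

[19] T. Ohsawa, "On the extension of $L^2$ holomorphic functions II," *Publ. RIMS* 24, 1988.

[20] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998, Sections 4.1 and 4.3.

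## VIII. Appendix

### A. Polynomial Approximation

**Lemma 5.** Let $f$ be a wall of degree $m$ with $A=A_f$ and $B=B_f$ disjoint and nonempty. Let $0<z<2\pi m/\mathcal D_f$, and let $\Pi$ be a real polynomial not divisible by $f$. Then for some $D_0$ there are nonnegative $q_0,q_1\in\mathbb R_{D_0}[x]$, divisible by $\Pi$ and with finitely many zeros on $A\cup B$, such that

$$q_1\ge4e^{zD_0/2}q_0\ \text{ on }A,\qquad q_0\ge4e^{zD_0/2}q_1\ \text{ on }B.$$

*Proof.* The minimizer $h$ in Definition 2 satisfies $\Delta h=\mathcal D_f(\mu_B-\mu_A)$, where $\mu_A,\mu_B$ are probability measures on $A,B$ with continuous potentials. Choose effective divisors $Z_A,Z_B$ of degree $n$, supported on $A,B$, whose normalized counting measures converge to these measures.

Fix a closed disc $U$ in $\Sigma_f\setminus(A\cup B)$. Degree-zero divisors of bounded size supported in $U$ cover an open subset of the Jacobian. The Jacobian is compact and connected, so with a larger bound they cover all of it. By Abel's theorem there is a meromorphic function $\phi$ whose divisor is $Z_B-Z_A$ plus $O(1)$ zeros and poles in $U$.

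The potentials of the counting measures converge uniformly away from their supports. Near their supports they are bounded above by the limits plus $o(1)$, by Hartogs' lemma. After scaling $\phi$, we therefore have

$$\log|\phi|\ge n(\pi/\mathcal D_f-o(1))\ \text{ on }A,\qquad\log|\phi|\le-n(\pi/\mathcal D_f-o(1))\ \text{ on }B.$$

Polynomials of degree at most $k$ modulo $f$ form a space of dimension at least $mk-O(1)$. For $P,Q$ in this space, $P-\phi Q$ lies in a space of meromorphic functions of dimension at most $mk+n+O(1)$. Hence $\phi=P/Q$ with $k=n/m+O(1)$. Take $q_1=|\Pi P|^2$, $q_0=|\Pi Q|^2$ and $D_0=2n/m+O(1)$, with $n$ large. ∎

**Lemma 6.** Fix a sign pattern on the four quadrants and a positive definite matrix $G$. If the pattern is odd, assume $\det G<\pi^2$. Fix $w_0\in\mathbb R^2$ and $r>0$, and put

$$q(w)=\max_{|\beta|\le r}\big(-\tfrac12\beta^\top G\beta-\beta\cdot(w-w_0)\big).$$

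For large $d$ there is a real Laurent polynomial $\Theta(u,v)$, with exponents $|\alpha|\le rd$, that has the following properties. Write $w=-d^{-1}(\log|u|,\log|v|)$ for real $u,v\neq0$. Then $|\Theta|\le Cd^2e^{d^2q(w)}$. If $|G^{-1}(w-w_0)|\le r/2$, then $\Theta$ has the prescribed sign and $c\le|\Theta|e^{-d^2q(w)}\le C$.

*Proof.* Take

$$\Theta=\sum_{|\alpha|\le rd}\epsilon(\alpha)\exp\big(-\tfrac12\alpha^\top G\alpha+d\,\alpha\cdot w_0\big)u^{\alpha_1}v^{\alpha_2},\qquad|\epsilon|\le1.$$

The first bound is immediate. In the stated region put $\xi=-dG^{-1}(w-w_0)$. On the quadrant with signs $((-1)^i,(-1)^j)$ we have, uniformly,

$$\Theta e^{-d^2q}=\sum_{\alpha\in\mathbb Z^2}\epsilon(\alpha)(-1)^{i\alpha_1+j\alpha_2}e^{-(\alpha-\xi)^\top G(\alpha-\xi)/2}+o(1).$$

An even pattern has the form $\pm(-1)^{ie_1+je_2}$. For it, let $\epsilon$ be $\pm$ the indicator of $\alpha\equiv e\pmod2$. An odd pattern has the form $\pm(-1)^{ie_1+je_2+ij}$. For it, let $\epsilon(\alpha)=\pm(-1)^{(\alpha_1-e_1)(\alpha_2-e_2)}$. After shifting the summation index, it remains to prove that the continuous periodic function

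$$\Phi_G(\xi)=\sum_{\alpha\in\mathbb Z^2}(-1)^{\alpha_1\alpha_2}e^{-(\alpha-\xi)^\top G(\alpha-\xi)/2}$$

is positive.

First suppose that $\det G=\pi^2$. Write the quadratic form as $a(x_1+bx_2)^2+a'x_2^2$, with $aa'=\pi^2$. Poisson summation in $\alpha_1$ gives

$$\Phi_G(\xi)=\sqrt{2\pi/a}\sum_{l\equiv n\ (2)}e^{-a'(l^2+(n-\xi_2)^2)/2}\,e^{\mathrm i\pi l(\xi_1-b(n-\xi_2))}.$$

The substitution $n=j+k$, $l=j-k$ turns this into

$$\Phi_G(\xi)=\sqrt{2\pi/a}\,\Big|\sum_{j\in\mathbb Z}e^{-a'(j-\xi_2/2)^2+\mathrm i\pi(j(\xi_1+b\xi_2)-bj^2)}\Big|^2.$$

This function is nonnegative and not identically zero. If $\det G<\pi^2$, choose $t>1$ with $\det(tG)=\pi^2$. Then $\Phi_G$ is the convolution of $\Phi_{tG}$ with a positive Gaussian, so $\Phi_G>0$. ∎

### B. Miscellaneous Results

**Theorem 2** ([12]; see [13, Corollary 2]). Let $P\ne0$ be a polynomial in two variables, and let $R(t)$ be the mean of $\log|P|$ over the torus $|u|=e^{t_1}$, $|v|=e^{t_2}$. Then $R$ is convex. Its Monge–Ampère measure is at least $\mu/\pi^2$ on the set of $t$ whose torus contains a zero of $P$.

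**Theorem 3** ($L^2$ extension from a point [19]). There is an absolute constant $C$ with the following property. If $\psi$ is plurisubharmonic on $\mathbb C^2$ and $\psi(x_0)>-\infty$, then some entire function $f$ satisfies $f(x_0)=e^{\psi(x_0)}$ and

$$\int_{\mathbb C^2}|f|^2e^{-2\psi}(1+|x-x_0|^2)^{-3}\le C.$$

**Theorem 4** (Subsequential large deviations [20]). Let $\rho_d$ be probability measures on a compact metric space $\Omega$. There are a subsequence and a lower semicontinuous $\theta_0:\Omega\to[0,\infty]$ with minimum $0$ such that the following holds. For every continuous $g:\Omega\to(-\infty,\infty]$, every closed $V$ and every open $U$,

$$\limsup d^{-2}\log\int_Ve^{-d^2g}d\rho_d\le-\inf_V(\theta_0+g),\qquad\liminf d^{-2}\log\int_Ue^{-d^2g}d\rho_d\ge-\inf_U(\theta_0+g).$$
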